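# Echo states and expanding cycles: an exact test for analytic recurrent networks with noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider tanh networks, with or without leak, and a class of dissipative real analytic networks. Inputs come from an arbitrary compact set. In addition, the units receive a perturbation from a bounded open set, which may be arbitrarily small. We prove that such a network has echo states on every compact part of the perturbation set if and only if none of its periodic orbits has a multiplier of modulus greater than one. Multipliers of modulus exactly one are allowed. When the condition holds, initial states are forgotten at least as fast as a power of time, and the state is Hölder continuous in the input. For unperturbed networks the test gives a sufficient condition.

**key words:** recurrent neural networks, echo states, periodic orbits

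## 1 Introduction

A recurrent network has echo states when its input history determines its present state. Jaeger [8] introduced this notion and established three facts about it. It is equivalent to uniform state contraction and to two forgetting properties (Propositions 1 and 5 there). It implies continuous dependence on the input (Proposition 2). For tanh networks it holds if the weight matrix has largest singular value below 1, and it fails if the spectral radius exceeds 1 and the null input is admissible (Proposition 3).

The first two results give no rate, and the third leaves a gap. The second open question of [8] asks how the sufficient condition can be relaxed.

The negative criterion detects one linearly unstable orbit, the null state. We show that linearly unstable *periodic* orbits are the only obstruction to echo states, under two provisos. The update must be analytic and saturate in the sense of Definition 1, as the tanh networks of [8] do. And the network must be exposed to an open set of perturbations, such as the small state noise inserted during training in [8]. The number of input channels and the shape of the compact input set are unrestricted. Under the same provisos we obtain power-law bounds in the first two results.

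Our viewpoint comes from the theory of matrix products. For a bounded set of matrices, Berger and Wang [3] showed that periodic products determine the largest exponential growth rate. Such a formula does not settle convergence when the rate equals 1. Most of our work concerns that case.

Section 2 states the results. Section 3 explains the mechanism and applies the test to a single unit. Section 4 examines the hypotheses. Section 5 compares the results with earlier work and lists open questions. All proofs are in the appendices.

## 2 Echo states and cycles

We consider networks with $N$ internal units and $K$ input units, updated by

$$x(n+1)=T(x(n),w(n+1)),\qquad w=(u,\nu)\in U\times V. \tag{1}$$

The input set $U\subset\mathbb R^K$ is compact, and the noise set $V\subset\mathbb R^N$ is bounded and open. Both are nonempty. We call $w$ the *drive*. No probabilities are involved: every sequence in $U\times V$ is admissible. A teacher-forced output counts as part of the input.

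**Definition 1.** *A* noisy analytic network *is a system (1) of one of the following two types.*

**(S)** *The update is*
$$T(x,w)=\beta x+g\tanh(W^{\rm in}u+Wx+\nu),\qquad |\beta|<1,\ g>0,$$
*with arbitrary weight matrices. Here $\|\cdot\|$ denotes the maximum norm.*

**(G)** *The update is $T(x,w)=T_0(x,u)+\nu$, with $T_0$ real analytic on $\mathbb R^N\times\mathbb R^K$. There are a norm $\|\cdot\|$ and constants $0\le\kappa<1$ and $C_0$ such that, for every $u\in U$,*
$$\|T_0(x,u)\|\le\kappa\|x\|+C_0\ \text{ for all }x,\qquad \|\partial_xT_0(x,u)\|<1\ \text{ for at least one }x.$$

Type (S) is the noisy leaky integrator network of [8, Eq. (24)], and $\beta=0$, $g=1$ gives the standard network. If $W^{\rm in}$ has rank $N$ and the input ranges over a bounded open set $O$, the input itself can play the part of the noise: take $U=\{0\}$ and $V=W^{\rm in}O$.

For both types there are $0\le\kappa<1$ and $R>0$ with

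$$\|T(x,w)\|\le\kappa\|x\|+(1-\kappa)R\qquad(x\in\mathbb R^N,\ w\in U\times V). \tag{2}$$

We take $A=\{\|x\|\le R\}$ as the set of admissible states. It is closed under update and contains every bounded left-infinite state sequence, in particular every periodic one. For the standard network one may take $A=[-1,1]^N$.

**Definition 2** (from [8]). *Let $V_0\subset V$ be compact. The network has* echo states *on $U\times V_0$ if every left-infinite drive in $U\times V_0$ is compatible with only one state sequence in $A$. It is* state contracting *on $U\times V_0$ if, for each right-infinite drive in $U\times V_0$, the image of $A$ after $h$ steps has diameter tending to zero.*

No uniformity in the drive is required in the second notion. It is the notion that the erratum in [8] withdrew as too weak for general continuous updates.

Write $J(x,w)=\partial_xT(x,w)$, and let $\rho$ denote the spectral radius.

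**Definition 3.** *A* cycle *of length $p$ consists of $p$-periodic sequences $x(n)$ and $w(n)\in U\times V$ that satisfy (1). Its* matrix *is*
$$M=J(x(p-1),w(p))\cdots J(x(0),w(1)).$$
*The cycle is* expanding *if $\rho(M)>1$. The* cycle gain *$\lambda$ is the supremum of $\rho(M)^{1/p}$ over all cycles.*

Cycles exist by Brouwer's fixed point theorem. The following is our main result.

**Proposition 1.** *For a noisy analytic network, the following statements are equivalent.*

1. *No cycle is expanding, that is, $\lambda\le1$.*
2. *The network has echo states on $U\times V_0$ for every compact $V_0\subset V$.*
3. *For every compact $V_0\subset V$ there are $C,\gamma>0$ with the following property. If two state sequences start in $A$ at time $0$, and their drives lie in $U\times V_0$ and differ by at most $\delta\ge0$ at the times $1,\dots,h$, then*
$$\|x(h)-x'(h)\|\le C\,(h^{-\gamma}+\delta^{\gamma}). \tag{3}$$
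4. *The network is state contracting on $U\times V_0$ for every compact $V_0\subset V$.*
5. *No periodic drive in $U\times V$ is compatible with two different periodic state sequences (of any periods).*

Appendix A contains the proof. The equivalence of 1 and 2 closes the gap in Proposition 3 of [8] for these networks. Statement 3 replaces the unspecified null sequence and modulus of continuity in [8] by powers. Statement 5 shows that a failure of echo states can always be exhibited by a periodic drive.

The cycle gain also gives the exponential rate. Let ${\rm Lip}_h(V_0)$ be the largest Lipschitz constant on $A$ of an $h$-step update with drives in $U\times V_0$.

**Proposition 2.** *For a noisy analytic network,*
$$\sup_{V_0\subset V\ \text{compact}}\ \lim_{h\to\infty}{\rm Lip}_h(V_0)^{1/h}=\lambda .$$

See Appendix B for the proof. Next we fix the update $T$ and the input set $U$, and ask how much noise the echo states tolerate. Allow arbitrary noise vectors in Definition 3 and put

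$$\varepsilon^*=\inf\{\max_n\|\nu(n)\| \;:\; \text{the cycle is expanding}\},\qquad\inf\emptyset=\infty .$$

**Proposition 3.** *Let the update be of type (S) or (G), with $A$ chosen as in (2) for an open noise ball containing the noise under consideration.*

*(a) If $0\le\varepsilon<\varepsilon^*$, the network with noise $\|\nu\|\le\varepsilon$ has echo states and satisfies (3). In particular, $\varepsilon^*>0$ is sufficient for echo states of the noise-free network.*

*(b) If $\varepsilon>\varepsilon^*$, some periodic drive with $\|\nu\|\le\varepsilon$ is compatible with two different periodic state sequences.*

*(c) If the noise-free network has ${\rm Lip}_h(\{0\})<1$ for some $h$, then $\varepsilon^*>0$.*

This is proved in Appendix C. By (c), the sufficient condition in (a) includes every criterion that works by uniform strict contraction on $A$, in any norm or continuous Riemannian metric and over any number of steps. By (b), it is also necessary if echo states are to survive some positive amount of noise.

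## 3 How the test works

### 3.1 Informal description

Noise can turn an almost closed orbit into a cycle. If we cover $A$ by small balls, we may therefore evaluate each Jacobian at any point of its ball and still obtain the matrix of a cycle. Statement 1 thus constrains a large semigroup of matrices. It forces them into a block triangular form whose diagonal blocks do not expand.

For linear systems the argument ends here, and differences between states may persist or grow polynomially. Analyticity carries it further. Suppose that a diagonal block preserves the length of a short segment over many steps. Then some linear functional of the iterated update is affine along that segment, and hence along the whole line. This contradicts the growth bound (2).

Analytic functions vanish to finite order, so a segment of length $a$ must in fact lose at least $ca^q$. A weighted maximum over the blocks turns these losses into a power law.

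### 3.2 A single unit

The unit $x(n+1)=\tanh(2x(n)+\nu(n+1))$ is used in [8] to show that a tonic drive in $[3,4]$ can restore echo states. We determine the exact range. Let $V=(\nu_1,\nu_2)$ with $\nu_1\ge0$, and put

$$z_c=\operatorname{artanh}(1/\sqrt2),\qquad \nu_c=\sqrt2-z_c\approx0.533 .$$

The argument of tanh obeys $z(n+1)=2\tanh z(n)+\nu(n+1)$, and the Jacobian exceeds 1 exactly when $|z|<z_c$.

If $\nu_1<\nu_c$, some constant drive in $V$ has a fixed point in $(-z_c,0)$. This is an expanding cycle.

If $\nu_1\ge\nu_c$, the smallest value $z$ on any cycle satisfies $z-2\tanh z>\nu_c$. On $(-\infty,z_c]$ the left side is at most $\nu_c$, with equality only at $-z_c$. So the cycle lies above $z_c$ and is not expanding.

Hence the statements of Proposition 1 hold exactly when $\nu_1\ge\nu_c$.

## 4 Four basic examples

### 4.1 The noise set must be open

Drive the unit of Section 3.2 from the closed interval $[\nu_c,\nu_2]$. The same argument shows that the only cycle not lying above $z_c$ is the fixed point $-z_c$, whose Jacobian is 1. No cycle is expanding. Yet the constant drive $\nu_c$ has two fixed points.

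### 4.2 Noise cannot be omitted

Let $U$ be the unit circle in $\mathbb R^2$ and $Q$ a rotation by an irrational multiple of $\pi$. On states $(y,s)\in\mathbb R\times\mathbb R^2$ define

$$T_0((y,s),u)=\Big(\frac{2y^2}{1+y^2}\,e^{-\|u-Qs\|_2^2},\ u\Big).$$

This map satisfies the conditions in (G), since it is bounded and its Jacobian vanishes at $y=0$. Run it without noise. On a cycle we have

$$0\le y(n+1)\le y(n)\,e^{-\|u(n+1)-Qu(n)\|_2^2}.$$

The exponential factor is below 1 at least once per period, so $y\equiv0$. Thus every cycle has matrix zero, and every periodic input has just one periodic response. However, the input $u(n)=Q^nu(0)$ is compatible with both $y\equiv0$ and $y\equiv1$.

### 4.3 Smoothness is not enough

Let $T_0:\mathbb R\to\mathbb R$ be bounded and $C^\infty$, with $0\le T_0'\le1$ and $T_0(x)=x$ on $[-1,1]$. Let $0\in V$. No cycle is expanding, but the null drive has an interval of fixed points.

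### 4.4 The exponent must depend on the network

For an integer $d\ge1$ let $T_0(x)=x(1+x^{2d})^{-1/(2d)}$, and let $0\in V$. This network is of type (G) and has $0<T_0'\le1$, so it has echo states. Under the null drive, the state sequences starting at $0$ and $1$ have distance exactly $(1+h)^{-1/(2d)}$ at time $h$. Hence (3) cannot be replaced by an exponential bound, and no single $\gamma$ serves the whole class.

## 5 Discussion

The singular value condition of [8] has been relaxed several times. Buehner and Young [4] allowed diagonal rescalings. Yildiz, Jaeger and Kiebel [20] formulated the condition as diagonal Schur stability and showed that a spectral radius below 1 is insufficient. Mayer treated largest singular value 1 [15] and exhibited power-law forgetting in critical reservoirs [14]. For the standard network, each of these sufficient conditions provides one norm in which no Jacobian expands, and so gives $\varepsilon^*=\infty$. None of them depends on the input range.

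Manjunath and Jaeger [13] gave a sufficient condition for an individual input, and Wainrib and Galtier [19] studied a local notion through a mean-field Lyapunov exponent. Proposition 1 concerns the global property for all drives from a given range. Within its class it is both necessary and sufficient.

The equivalences of [8] were extended by Ortega and Rossmannek [16], and to continuous time in [1]. Those results assume much less regularity than we do, and they compare global properties with one another. Our additional hypotheses yield a spectral characterization, and they make a rate follow from echo states alone.

Several ingredients of the proof are borrowed.

- Lemma 2 is essentially known. It combines the triangular reduction and extremal norms of Barabanov [2] and Berger and Wang [3] with Kozyakin's lifting of graph-constrained products [11]. Norms attached to vertices appear in [18], and the trace argument goes back to Burnside.
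- The graph of small balls is a symbolic image in the sense of Osipenko [17]. The loops in Part 5 of Appendix A are Conley's chains [6].
- Recovering growth rates from periodic orbits is familiar for control systems [5] and matrix cocycles [10]. Proposition 2 is a result of this kind.
- Analyticity has been combined with nonexpansiveness in [9], [7] and [12], for autonomous systems that are assumed nonexpansive in a given polyhedral norm.

The new step is to deduce uniform convergence of the driven nonlinear system from $\lambda\le1$ alone. This is done in Parts 2 to 4 of Appendix A.

The test involves cycles of all lengths, and we do not claim a decision procedure. One expanding cycle is, however, a finite certificate of failure. The following questions remain open here.

1. Does the equivalence hold without noise for almost every tanh network whose scalar input ranges over an open interval?
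2. How is the best exponent in (3) determined by the weights and the input range?
3. For which networks is it enough to examine cycles of bounded length?

## A Proof of proposition 1

Statement 3 with $\delta=0$ gives statement 4. It also gives statement 2, on moving the starting time to $-\infty$.

A periodic drive takes finitely many values, and periodic state sequences lie in $A$. Hence 2 implies 5. So does 4, because a periodic difference that tends to zero is identically zero.

It remains to prove $1\Rightarrow3$ (Parts 1 to 4) and $5\Rightarrow1$ (Part 5). We prepare two lemmas.

**Lemma 1.** *Consider a noisy analytic network.*

*(i) For each compact $V_0\subset V$ there is $\eta>0$ with the following property. Suppose that $y(n)\in\mathbb R^N$ and $w(n)\in U\times V_0$ are $p$-periodic and that $\|y(n)-T(y(n-1),w(n))\|\le\eta$ for all $n$. Then $J(y(p-1),w(p))\cdots J(y(0),w(1))$ is the matrix of a cycle of length $p$.*

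*(ii) Let $B\subset\mathbb R^N$ be bounded, $w=(u,\nu)\in U\times V$ and $\delta>0$. There is $\eta>0$ such that, whenever $x\in B$ and $\|\zeta\|\le\eta$, some $\nu'$ with $\|\nu'-\nu\|\le\delta$ satisfies $T(x,(u,\nu'))=T(x,w)+\zeta$.*

*(iii) If there is an expanding cycle, there is one whose matrix has no eigenvalue of modulus 1.*

*Proof.* Fix $p$-periodic inputs $u(n)$. We parametrize the $p$-periodic solutions of (1), with unrestricted noise, by $\xi\in\mathbb R^{Np}$.

For type (G), let $\xi$ be the state sequence. It determines $\nu(n)=x(n)-T_0(x(n-1),u(n))$.

For type (S), let $\xi$ be the sequence $z(n)$ of arguments of tanh. It determines

$$x(n)=g\sum_{i\ge0}\beta^i\tanh z(n-i),\qquad \nu(n)=z(n)-W^{\rm in}u(n)-Wx(n-1), \tag{4}$$

and the Jacobians are $\beta I+g\operatorname{diag}(\tanh'z(n))W$.

In both cases the noise depends continuously on $\xi$, and the product $M(\xi)$ of Jacobians is analytic. The parameter $\xi$ describes a cycle exactly when all the noise values lie in $V$.

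(i) For type (G) take $x=y$. This changes the noise by at most $\eta$ and leaves the Jacobians unchanged.

For type (S) insert $z(n)=W^{\rm in}u(n)+Wy(n-1)+\nu(n)$ into (4). Again the Jacobians are unchanged. We have $\|x(n)-y(n)\|\le|\beta|\,\|x(n-1)-y(n-1)\|+\eta$, so periodicity gives $\|x(n)-y(n)\|\le\eta/(1-|\beta|)$. The noise therefore changes by at most $\|W\|\eta/(1-|\beta|)$.

Since $V_0$ has positive distance from the complement of $V$, a small $\eta$ keeps the new noise in $V$.

(ii) For type (G) take $\nu'=\nu+\zeta$. For type (S), the values of tanh that occur lie in a compact subset of $(-1,1)^N$, and artanh is uniformly continuous near that subset.

(iii) Some $\xi$ has $\|M(\xi)\|<1$. For type (G) this follows from the last condition of Definition 1. For type (S), let all components of $\xi$ tend to infinity, so that $M(\xi)\to\beta^pI$. Hence the analytic function

$$\Delta(\xi)=\det(I-M(\xi)\otimes M(\xi))$$

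is not identically zero. With the inputs of the given cycle, the expanding cycles form a nonempty open set of parameters. One of them therefore has $\Delta\ne0$. An eigenvalue $\mu$ of its real matrix $M$ with $|\mu|=1$ would give the eigenvalue $\mu\bar\mu=1$ of $M\otimes M$, which is excluded. ∎

**Lemma 2.** *Attach a set $\mathcal M_{vv'}$ of real $N\times N$ matrices to each edge $v\to v'$ of a finite directed graph. Assume that every product along a closed path has spectral radius at most 1. Then there are an integer $m$ and, for each vertex $v$, a decomposition*
$$\mathbb R^N=C_v^1\oplus\dots\oplus C_v^m$$
*into normed subspaces, some possibly zero, with the following property. Put $E_v^j=C_v^1\oplus\dots\oplus C_v^j$, and let $|e|_{v,j}$ be the norm of the component of $e$ in $C_v^j$. Then, for $M\in\mathcal M_{vv'}$ and $e\in E_v^j$,*

$$Me\in E_{v'}^j,\qquad |Me|_{v',j}\le|e|_{v,j}. \tag{5}$$

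*Proof.* Let $X=\bigoplus_v\mathbb R^N$, with projections $P_v$ onto the summands. Lift $M\in\mathcal M_{vv'}$ to the operator that maps summand $v$ into summand $v'$ by $M$ and annihilates the other summands. Let $\mathcal S$ be the semigroup generated by these lifts, the $P_v$ and the identity.

Each element of $\mathcal S$ is zero, a projection, or the lift of a product along a path. If the path is not closed, its lift has square zero. So all elements have spectral radius at most 1.

Choose a maximal chain $0=X^0\subset\dots\subset X^m=X$ of invariant subspaces. The induced semigroup $\mathcal S_j$ acts irreducibly on $Y=X^j/X^{j-1}$, and its traces are bounded in modulus by $\dim Y$. Let $\mathcal A$ be the real algebra that it spans.

The form $(a,b)\mapsto\operatorname{tr}(ba)$ is nondegenerate on $\mathcal A$. Indeed, suppose that $\operatorname{tr}(ba)=0$ for all $b\in\mathcal A$, while $ay\neq0$ for some $y$. Irreducibility gives $b\in\mathcal A$ with $bay=y$. But all positive powers of $ba$ have trace zero, so $ba$ is nilpotent. This is a contradiction.

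Take a basis $S_1,\dots,S_d\in\mathcal S_j$ of $\mathcal A$. The linear map $a\mapsto(\operatorname{tr}S_ia)_i$ is injective on $\mathcal A$ and bounded on $\mathcal S_j$. Thus $\mathcal S_j$ is bounded. Starting from any norm on $Y$, the formula $\sup_{S\in\mathcal S_j}\|Sy\|$ defines a norm that no element of $\mathcal S_j$ increases.

Since $P_v\in\mathcal S$, each $X^j$ splits as $\bigoplus_vE_v^j$. Choose a complement $C_v^j$ of $E_v^{j-1}$ in $E_v^j$. It embeds in $X^j/X^{j-1}$ and inherits the norm just constructed. This gives (5). ∎

### Part 1: a finite graph

Fix a compact $V_0\subset V$, and take $\eta$ from Lemma 1(i). Let $L\ge1$ be a Lipschitz constant of $T$ in each of its two arguments on $\{\|x\|\le R+1\}\times(U\times V_0)$. Choose $0<r\le1/2$ with $3(L+1)r\le\eta$.

The vertices of our graph are the points of a finite $r$-net in $A$. A drive $w\in U\times V_0$ *labels* an edge $v\to v'$ if some $x\in A$ satisfies $\|x-v\|\le r$ and $\|T(x,w)-v'\|\le r$. Put

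$$\mathcal M_{vv'}=\{J(y,w)\;:\;\|y-v\|\le2r,\ \ w\text{ labels }v\to v'\}.$$

If $w$ labels $v\to v'$, $\|y-v\|\le2r$ and $\|y'-v'\|\le2r$, then

$$\|y'-T(y,w)\|\le3r+3Lr\le\eta .$$

By Lemma 1(i), every product along a closed path of length $p$ is the matrix of a cycle. Its spectral radius is therefore at most $\lambda^p$.

Now assume $\lambda\le1$ and apply Lemma 2. Write $e^j$ for the component of $e$ in $C_v^j$. Choose $\Lambda\ge1$ such that, for all $v$, $j$ and $e$,

$$|e|_{v,j}\le\Lambda\|e\|,\qquad\|e^j\|\le\Lambda|e|_{v,j}.$$

Fix an integer $k\ge1$ with $\Lambda^2\kappa^k\le1/2$, and put $r_0=r/L^k$.

A *block* consists of a starting state $x\in A$, $k$ drives in $U\times V_0$, and vertices $v_0,\dots,v_k$ within distance $r$ of the resulting states $x=x(0),\dots,x(k)$. The set of blocks is compact. In a block, the $n$-th drive labels $v_{n-1}\to v_n$.

Let $F:\mathbb R^N\to\mathbb R^N$ be the $k$-step update of a block. If $\|y-x\|\le r_0$, the state sequence starting at $y$ is within $2r$ of $v_n$ at each time $n\le k$. For such $y$, the Jacobian $DF(y)$ is a product along the path, and (5) gives

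$$\|DF(y)\|\le L^k,\qquad DF(y)e\in E_{v_k}^j,\qquad|DF(y)e|_{v_k,j}\le|e|_{v_0,j}\qquad(e\in E_{v_0}^j). \tag{6}$$

### Part 2: each level is strictly shortened

*Claim.* There are $0<c\le1$, $s_0>0$ and an integer $q\ge2$ such that, for every block, every $j$, and every $e\in C_{v_0}^j$ with $a=|e|_{v_0,j}\le s_0$,

$$|F(x+e)-F(x)|_{v_k,j}\le a-ca^q. \tag{7}$$

To prove this, take $\hat e\in C_{v_0}^j$ with $|\hat e|_{v_0,j}=1$. Take also a linear functional $\ell$ with $|\ell(z)|\le|z|_{v_k,j}$ for all $z$. Define

$$\psi(s)=1-\ell\big(DF(x+s\hat e)\hat e\big),\qquad s\in\mathbb R .$$

This function is analytic on the whole line. By (6), it is nonnegative on $[0,r_0/\Lambda]$.

It is not identically zero. Otherwise $\ell(F(x+s\hat e)-F(x))=s$ for all $s>0$. But (2) gives $\|F(y)\|\le\kappa^k\|y\|+R$, so we would obtain

$$s\le\Lambda\big(\kappa^k(R+\Lambda s)+2R\big)\le s/2+3\Lambda R,$$

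which is false for large $s$.

Thus some derivative of $\psi$ at $0$, possibly of order zero, does not vanish. The block, $j$, $\hat e$ and $\ell$ range over a compact set, and all derivatives of $\psi$ are jointly continuous in these data and in $s$. A finite open cover therefore yields $q\ge2$ and $c_1>0$, independent of the data, with

$$\max_{0\le i<q}|\psi^{(i)}(0)|\ge c_1 .$$

Let $P$ be the Taylor polynomial of $\psi$ at $0$ of degree $q-1$. By compactness, $|\psi(s)-P(s)|\le C_1s^q$ on $[0,1]$, with a uniform constant $C_1$.

For $0<a\le1$, the polynomial $t\mapsto P(at)$ has a coefficient of modulus at least $c_1a^{q-1}/(q-1)!$. All norms on the polynomials of degree below $q$ are equivalent. Hence there is a uniform $c_2>0$ with

$$\int_0^a|P(s)|\,ds=a\int_0^1|P(at)|\,dt\ge c_2a^q .$$

Put $s_0=\min\{r_0/\Lambda,\ c_2/(2C_1)\}$ and $c=\min\{1,c_2/2\}$. For $a\le s_0$,

$$\int_0^a\psi=\int_0^a|\psi|\ge c_2a^q-C_1a^{q+1}\ge ca^q .$$

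Consequently $\ell(F(x+a\hat e)-F(x))=a-\int_0^a\psi\le a-ca^q$. Taking the supremum over $\ell$ proves (7).

### Part 3: combining the levels

Put

$$\omega_j=(q+1)^{j-1},\qquad\Phi_v(e)=\max_j|e|_{v,j}^{1/\omega_j}.$$

Note that $\|e\|\le m\Lambda\Phi_v(e)$ whenever $\Phi_v(e)\le1$. Choose $0<\varphi_0\le\min\{1,s_0\}$ so small that $a\mapsto a-ca^q$ increases on $[0,\varphi_0]$ and

$$m\Lambda\varphi_0\le r_0,\qquad m\Lambda^2L^k\varphi_0\le c/2 .$$

*Claim.* If $\Phi_{v_0}(e)\le\varphi\le\varphi_0$, then for every $j$,

$$|F(x+e)-F(x)|_{v_k,j}\le\varphi^{\omega_j}-\tfrac c2\,\varphi^{q\omega_j}. \tag{8}$$

Write $a_i=|e|_{v_0,i}\le\varphi^{\omega_i}$. Split $e=e^-+e^j+e^+$, where $e^-$ and $e^+$ collect the components below and above level $j$. Move from $x$ to $x+e$ along three segments, adding $e^j$, then $e^-$, then $e^+$. All three segments lie within $r_0$ of $x$. We measure the changes of $F$ in the seminorm $|\cdot|_{v_k,j}$.

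- The first change is at most $a_j-ca_j^q$, by (7).
- The second change lies in $E_{v_k}^{j-1}$, by integration of (6). Its seminorm is zero.
- The third change is at most $\Lambda L^k\|e^+\|\le\Lambda^2L^k\sum_{i>j}a_i$.

Since $\omega_i\ge(q+1)\omega_j$ for $i>j$, the sum is at most

$$\varphi^{\omega_j}-c\varphi^{q\omega_j}+m\Lambda^2L^k\varphi^{(q+1)\omega_j}.$$

The choice of $\varphi_0$ gives (8).

### Part 4: statement 1 ⇒ statement 3

Put $b=q\omega_m$, $\gamma=1/b$ and $c'=c/(2\omega_m)$. Given a state sequence in $A$, choose a vertex within $r$ of each of its states. This cuts the sequence into consecutive blocks, each beginning at the vertex where the previous one ends. We measure the difference to a second state sequence by $\Phi$ at these vertices.

*Equal drives.* Suppose that the difference has size $\varphi\le\varphi_0$ at the start of a block and size $\varphi'$ at its end. Take roots in (8), using $(1-t)^{1/\omega}\le1-t/\omega$. This gives

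$$\varphi'\le\varphi(1-c'\varphi^b).$$

In particular $\varphi'\le\varphi_0$, and $(\varphi')^{-b}\ge\varphi^{-b}+c'$ unless $\varphi'=0$. After $n$ blocks the size is therefore at most $(c'n)^{-\gamma}$.

The initial size is at most $\varphi_0$ whenever $\|x(0)-x'(0)\|\le\varphi_0^{\omega_m}/\Lambda$. Within a block, distances grow by a factor of at most $L^k$. Hence all such pairs satisfy $\|x(h)-x'(h)\|\le C_2h^{-\gamma}$ for $h\ge1$, with a uniform $C_2$.

The set $A$ is convex and bounded. Any two of its points can thus be joined by a chain of such pairs in $A$, with a bounded number of links. The triangle inequality gives a bound $C_3h^{-\gamma}$ for arbitrary starting states.

*Equal starting states.* Let the drives differ by at most $\delta$. In each block, the change of drive moves the second state by at most $kL^k\delta$. This adds at most $\Lambda kL^k\delta$ to the bound (8). Define $\varphi$ by

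$$\tfrac c2\,\varphi^b=\Lambda kL^k\delta .$$

Suppose first that $\varphi\le\varphi_0$. Since $\varphi^{q\omega_j}\ge\varphi^b$, induction with (8) shows that the size of the difference is at most $\varphi$ at the end of every block. At all times the distance is then at most

$$L^km\Lambda\varphi+kL^k\delta\le C_4\delta^\gamma .$$

If $\varphi>\varphi_0$, then $\delta$ exceeds a fixed positive constant. The trivial bound $2R$ gives the same estimate after enlarging $C_4$.

Finally, compare the two sequences in statement 3 with the sequence that has the starting state of the first and the drive of the second. This proves (3).

### Part 5: statement 5 ⇒ statement 1

Suppose that there is an expanding cycle, of length $p$. By Lemma 1(iii) we may assume that its matrix $M$ has no eigenvalue of modulus 1.

Let $G(x,\nu)$ be the $p$-step update along the cycle, with the last noise value $\nu^*$ replaced by $\nu$. Put $G_*=G(\cdot,\nu^*)$ and $x^*=x(0)$. Then $G_*(x^*)=x^*$ and $DG_*(x^*)=M$. We construct a periodic sequence $\nu_i\in V$ for which

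$$x_i=G(x_{i-1},\nu_i),\qquad i\in\mathbb Z, \tag{9}$$

has two different periodic solutions.

*A solution near $x^*$.* Regard (9) as an equation in the Banach space of bounded sequences. Its linearization in the state, at the constant solution, is $(e_i)\mapsto(e_i-Me_{i-1})$. This operator is invertible: sum the geometric series over the past on the stable spectral subspace of $M$, and over the future on the unstable one.

The implicit function theorem now gives the following. For each sufficiently small $s>0$ there is $\delta>0$ such that every noise sequence within $\delta$ of $\nu^*$ has exactly one solution within $s$ of $x^*$. By uniqueness, this solution is periodic when the noise is periodic. We take $\delta$ so small that all these noise values lie in $V$.

*A loop that leaves the neighborhood.* The ball $B=\{\|x\|\le R+1\}$ is closed under update by (2), and $x^*$ lies in its interior. We claim that there is $s>0$ such that, for every $\eta>0$, some periodic sequence $y_i\in B$ satisfies

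$$\|y_i-G_*(y_{i-1})\|\le\eta\ \text{ for all }i,\qquad\max_i\|y_i-x^*\|>s. \tag{10}$$

Suppose first that some orbit of $G_*$ in $B$ does not converge to $x^*$. It has an accumulation point $y\ne x^*$. Put $s=\|y-x^*\|/2$. Take two visits of the orbit within $\min\{\eta,s\}/2$ of $y$. Repeating the stretch from the first visit up to just before the second gives (10).

Suppose instead that all orbits in $B$ converge to $x^*$. A fixed point of a smooth map whose Jacobian has an eigenvalue of modulus greater than 1 is Lyapunov unstable. So there is $s>0$ such that orbits starting arbitrarily close to $x^*$ reach a distance greater than $s$. Take one that starts in $B$ within $\eta/2$ of $x^*$. Follow it through this excursion until it returns within $\eta/2$ of $x^*$, and replace the last point by the first. Repeating this stretch gives (10).

*Conclusion.* Decrease $s$ if necessary, and take the corresponding $\delta$ from the implicit function theorem. Apply Lemma 1(ii) with this $\delta$, the set $B$ and the last drive of the cycle, to obtain $\eta$.

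The loop (10) is then an exact solution of (9) for a periodic noise sequence within $\delta$ of $\nu^*$. The same noise sequence has a periodic solution that stays within $s$ of $x^*$. The two solutions differ. Filling in the intermediate steps contradicts statement 5. ∎

## B Proof of proposition 2

The limit exists because ${\rm Lip}_h(V_0)$ is submultiplicative. Since $A$ is a convex body, ${\rm Lip}_h(V_0)$ is the largest norm of an $h$-step Jacobian on $A$.

Take a cycle of length $p$ with matrix $M$, and let $V_0$ be its finite set of noise values. Then ${\rm Lip}_{np}(V_0)\ge\|M^n\|\ge\rho(M)^n$. This proves that the supremum is at least $\lambda$.

Conversely, fix a compact $V_0\subset V$ and $\lambda'>\lambda$. By Part 1 of Appendix A, Lemma 2 applies to the bounded sets $\mathcal M_{vv'}/\lambda'$. For a matrix $M$ in one of these sets, (5) gives

$$|Me|_{v',j}\le|e|_{v,j}+C\sum_{i>j}|e|_{v,i},$$

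with a uniform constant $C$. Downward induction on $j$ shows that products along paths of length $h$ are $O(h^{m-1})$.

Every $h$-step Jacobian on $A$ is $(\lambda')^h$ times such a product. Hence $\lim_h{\rm Lip}_h(V_0)^{1/h}\le\lambda'$. Let $\lambda'$ decrease to $\lambda$. ∎

## C Proof of proposition 3

(a) Let $V$ be an open ball about $0$ whose radius lies strictly between $\varepsilon$ and $\varepsilon^*$. No cycle is expanding. Apply Proposition 1 with $V_0=\{\|\nu\|\le\varepsilon\}$.

(b) For $V=\{\|\nu\|<\varepsilon\}$ there is an expanding cycle. So statement 5 of Proposition 1 fails.

(c) The noise-free $h$-step Jacobians have norms bounded by a constant below 1 on the compact set $A\times U^h$. By uniform continuity, this remains true for all noise of norm at most some $\varepsilon>0$. We take $\varepsilon$ small enough that (2) holds for such noise. A cycle with such noise lies in $A$. If it has length $p$ and matrix $M$, then $M^h$ is a product of $p$ of these $h$-step Jacobians. Hence $\rho(M)<1$, and so $\varepsilon^*\ge\varepsilon$. ∎

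## References

[1] A. Álvarez-López, J.-P. Ortega, and F. Rossmannek. Echo states, synchronization, and universality for continuous-time recurrent neural networks. arXiv:2612.30242, 2026.

[2] N.E. Barabanov. Lyapunov indicator of discrete inclusions I–III. *Automation and Remote Control*, 49, 1988.

[3] M.A. Berger and Y. Wang. Bounded semigroups of matrices. *Linear Algebra and its Applications*, 166:21–27, 1992.

[4] M. Buehner and P. Young. A tighter bound for the echo state property. *IEEE Transactions on Neural Networks*, 17(3):820–824, 2006.

[5] F. Colonius and W. Kliemann. *The Dynamics of Control*. Birkhäuser, 2000.

[6] C. Conley. *Isolated Invariant Sets and the Morse Index*. American Mathematical Society, 1978.

[7] A. Duvall and E.D. Sontag. A remark on omega limit sets for non-expansive dynamics. arXiv:2404.02352, 2024.

[8] H. Jaeger. The "echo state" approach to analysing and training recurrent neural networks. GMD Report 148, 2001. Version with an erratum note, 2010.

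[9] S. Jafarpour, P. Cisneros-Velarde, and F. Bullo. Weak and semi-contraction for network systems and diffusively-coupled oscillators. arXiv:2005.09774, 2020.

[10] B. Kalinin. Livšic theorem for matrix cocycles. *Annals of Mathematics*, 173:1025–1042, 2011.

[11] V. Kozyakin. The Berger–Wang formula for the Markovian joint spectral radius. *Linear Algebra and its Applications*, 448:315–328, 2014.

[12] B. Lins. Real analytic nonexpansive maps on polyhedral normed spaces. arXiv:2407.16671, 2024.

[13] G. Manjunath and H. Jaeger. Echo state property linked to an input: exploring a fundamental characteristic of recurrent neural networks. *Neural Computation*, 25(3):671–696, 2013.

[14] N.M. Mayer. Input anticipating critical reservoirs show power law forgetting of unexpected input events. arXiv:1404.6334, 2014.

[15] N.M. Mayer. Echo state condition at the critical point. arXiv:1411.6757, 2014.

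[16] J.-P. Ortega and F. Rossmannek. Echoes of the past: a unified perspective on fading memory and echo states. arXiv:2508.19145, 2025.

[17] G. Osipenko. *Dynamical Systems, Graphs, and Algorithms*. Lecture Notes in Mathematics 1889, Springer, 2007.

[18] M. Philippe, R. Essick, G.E. Dullerud, and R.M. Jungers. Stability of discrete-time switching systems with constrained switching sequences. *Automatica*, 72:242–250, 2016.

[19] G. Wainrib and M.N. Galtier. A local echo state property through the largest Lyapunov exponent. arXiv:1402.1619, 2014.

[20] I.B. Yildiz, H. Jaeger, and S.J. Kiebel. Re-visiting the echo state property. *Neural Networks*, 35:1–9, 2012.
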